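# ON THE NUMBER OF COVARIATES NEEDED TO RECOVER FORECASTERS' PREFERENCES

Claude

*Autonomous unpublished manuscript*

We ask how many covariates must drive the conditional distribution of a variable if point forecasts are to identify the forecaster's loss function. The variable lies in a compact interval, and forecasts must lie in the support of the conditional distribution. These distributions are observed, and within each of finitely many regimes they depend analytically on covariates ranging over a cube. For the generic class of continuous losses introduced by Lieli and Stinchcombe (2013), the answer is exactly three. An explicit three-covariate family of distributions with at most three support points identifies every loss in the class. No two-covariate family does so, even when all unimodal distributions are added to it. Requiring the loss to be strictly quasiconvex in the forecast leaves the number at three. Strict convexity lowers it to exactly two, and strict convexity together with dependence on the forecast error alone lowers it to exactly one.

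## 1. INTRODUCTION

This paper asks how rich a forecasting environment has to be if point forecasts are to reveal the loss function behind them. Can a finite-dimensional family of conditional distributions identify a generic class of continuous losses? If so, what is the smallest dimension that works, and how much does a shape restriction lower it?

These questions arise from Lieli and Stinchcombe (2013), henceforth LS. Their forecaster minimizes expected loss over the support of a distribution that the econometrician observes. They isolate a generic class $\mathscr G$ of continuous losses and show that a sequence of distributions identifies all of $\mathscr G$ if the distributions and their supports are dense. In the other direction, their Proposition 3.2 calls for the sequence to approach every point mass. The first requirement is infinite-dimensional and the second is one-dimensional. LS close by proposing that identifying assumptions be ranked by how much necessary variation they save.

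We find the exact dimension when the outcome lies in an interval and its distribution follows an analytic model with finitely many regimes (Definition 2.2).

| Assumption on the loss | Covariates necessary and sufficient |
|---|---|
| Belongs to $\mathscr G$ | 3 |
| Belongs to $\mathscr G$, strictly quasiconvex in the forecast | 3 |
| Strictly convex in the forecast | 2 |
| Strictly convex function of the forecast error | 1 |

The last two rows match the number of arguments of the unknown function. The first two exceed it. For every two-covariate analytic model we construct two losses in $\mathscr G$ that give identical forecasts throughout the model. They coincide on the lower part of the outcome range and differ by any prescribed factor on the upper part.

Work on recovering losses includes the parametric approach of Elliott, Komunjer, and Timmermann (2005). Apart from LS, the closest paper is Lieli, Stinchcombe, and Grolmusz (2019). They show that the support restriction separates the Bregman losses, which elicit the mean (Savage, 1971), but not the generalized piecewise linear losses, which elicit quantiles (Thomson, 1979; Gneiting, 2011). To our knowledge, this literature contains neither a finite-dimensional family that identifies $\mathscr G$ nor a matching lower bound.

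We borrow several ideas. Our counterexample perturbs the quantile losses in Example 3.2 of LS. Lemma B.1 refines their three-point calculation, using the proportionality of payoff differences at ties that underlies Morris and Ui (2004). Lemma D.1 is a version of the principle of Osband (1985).

Section 2 sets out the model. Section 3 treats $\mathscr G$, Section 4 treats convex losses, and Section 5 lists open questions. The Appendixes contain the proofs.

## 2. THE ENVIRONMENT

### 2.1. Forecasts and Loss Functions

Outcomes lie in a compact interval, normalized to $D=[0,1]$. We write $\ell(x,y)$ for the loss from forecasting $x$ when $y$ occurs. Let $\mathscr C$ be the set of continuous losses with $\ell(y,y)=0$ and $\ell(x,y)>0$ for $x\ne y$. This is the class $\mathscr C_{nbcc}$ of LS. For a distribution $p$ and a nonempty compact $F\subset D$, put
$$Br(p\mid F,\ell)=\arg\min_{x\in F}\int\ell(x,y)\,p(dy),\qquad Br(p\mid\ell)=Br(p\mid\operatorname{supp}p,\ell).$$
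The econometrician sees distributions $p_t$ and forecasts $f_t\in Br(p_t\mid \ell)$ for $t=1,2,\dots$.

**DEFINITION 2.1.** *Losses $\ell$ and $m$ **agree at** $(p,F)$ if $Br(p\mid F,\ell)\cap Br(p\mid F,m)\neq\varnothing$. They **agree at** $p$ if this holds for $F=\operatorname{supp}p$. A sequence $\{p_t\}$ is **universal** for $\mathscr L\subset\mathscr C$ if any two members of $\mathscr L$ that agree at every $p_t$ are proportional.*

This restates the notion of a universal identifying sequence in LS.

For distinct $x,y,z$, say that $z$ **lies between** $x$ and $y$ under $\ell$ if
$$\frac{\ell(z,x)}{\ell(y,x)}+\frac{\ell(z,y)}{\ell(x,y)}=1. \tag{1}$$
We then call $z$ the **middle** of the triple. These terms refer to the loss and not to the order of $D$. Since (1) implies $\ell(z,x)<\ell(y,x)$ and $\ell(z,y)<\ell(x,y)$, a triple has at most one middle.

Exactly one distribution on $\{x,y\}$ makes the forecasts $x$ and $y$ tie, and (1) says that $z$ ties with them there. So a triple has a middle exactly when it has what LS call a three-point boundary problem. Their class $\mathscr G$ consists of the $\ell\in\mathscr C$ for which some dense subset of $D$ contains no such triple.

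We also consider three smaller classes.

- $\mathscr Q$ contains the $\ell\in\mathscr G$ for which each $\ell(\cdot,y)$ strictly decreases on $[0,y]$ and strictly increases on $[y,1]$.
- $\mathscr S$ contains the $\ell\in\mathscr C$ for which each $\ell(\cdot,y)$ is strictly convex.
- $\mathscr E$ contains the members of $\mathscr S$ of the form $L(x-y)$.

A strictly convex function cannot take the same value three times, so no triple has a middle under $\ell\in\mathscr S$. Hence $\mathscr E\subset\mathscr S\subset\mathscr Q\subset\mathscr G$.

### 2.2. The Covariates

A count of covariates requires some regularity, since a space-filling curve can pack several into one. We use the following class of models.

**DEFINITION 2.2.** *An **analytic design with $k$ covariates** is a finite collection of families $\{p_\theta:\theta\in[0,1]^k\}$ of distributions on $D$, called **regimes**, each of the form*
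$$\int f\,dp_\theta=\sum_{j=1}^{n}\int_{[0,1]^d}f\big(g_j(\theta,u)\big)\,w_j(\theta,u)\,du\qquad\text{for all continuous } f. \tag{2}$$
*The functions $g_j$ and $w_j$ are real analytic on a neighborhood of $[0,1]^{k+d}$, and on that cube $g_j\in D$ and $w_j\ge0$. The **covariate dimension** $\kappa(\mathscr L)$ is the least $k$ for which some such design contains a sequence that is universal for $\mathscr L$.*

Thus the outcome is a function of the covariates $\theta$ and of latent shocks $(j,u)$, whose law may also depend on $\theta$. Finite mixtures of point masses and uniform distributions qualify when their locations, widths, and weights are analytic in $\theta$. So do analytic exponential tilts of such mixtures. Weights and widths may vanish, and supports may move, merge, or split.

A sequence **fills** a design if its covariate values are dense in the cube of every regime. By the ergodic theorem, this happens almost surely when the regime and the covariates follow a stationary ergodic process whose marginal distribution has full support.

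## 3. UNIVERSAL IDENTIFICATION OF THE GENERIC CLASS

### 3.1. A Design with Three Covariates

For a finite set $F$, a point $z\in F$, and $s\in[0,1]$, let
$$q(z,F,s)=(1-s)\,\delta_z+\frac{s}{\#F}\sum_{v\in F}\delta_v ,$$
where $\delta_v$ is the point mass at $v$.

**Example 3.1**

The covariates are $(x,y,s)$. The distributions are $q(z,F,s)$, where $F$ is one of
$$\{x,y\},\qquad\{0,x,y\},\qquad\{x,y,1\},$$
and $z$ is one of the listed points. Points that coincide are counted with multiplicity. This is an analytic design with eight regimes, in which all locations and weights are affine in the covariates.

### 3.2. The Main Result

Let $\ell_\alpha(x,y)=(1\{y\le x\}-\alpha)(x-y)$ be the check loss at level $\alpha$. A distribution is unimodal if its distribution function on $\mathbb R$ is convex to the left of some point and concave to the right of it.

**THEOREM 1.** *$\kappa(\mathscr G)=\kappa(\mathscr Q)=3$. More precisely:*

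*(i) Suppose $\{p_t\}$ fills the design in Example 3.1. If $\ell\in\mathscr G$ and $m\in\mathscr C$ agree at every $p_t$, then they are proportional.*

*(ii) Let $\mathcal P$ consist of the distributions in an analytic design with at most two covariates, together with all unimodal distributions on $D$. For all but finitely many $\alpha\in(0,1)$, and for all $c\in(0,1)$, $K>1$, and $\epsilon>0$, there are $\ell,m\in\mathscr Q$ with $\sup|\ell-\ell_\alpha|<\epsilon$ such that*
$$m=\ell\ \text{ on }[0,c]^2,\qquad m=K\ell\ \text{ on }[c,1]^2,\qquad Br(p\mid\ell)=Br(p\mid m)\ \text{ for all }p\in\mathcal P. \tag{3}$$

In part (i) the rival loss $m$ need not be generic. The design visits only those triples that contain an endpoint of $D$, and a loss in $\mathscr G$ may have a boundary problem at every one of them. The proof therefore cannot recover the loss one triple at a time. It shows instead that any ambiguity left by these triples forces boundary problems on an open set of interior triples, which $\mathscr G$ excludes.

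The two losses in part (ii) can be told apart by the design in part (i), so the failure is due to a lack of variation. The intuition is as follows. Near a check loss, the scale of the loss below $c$ is linked to its scale above $c$ through distributions at which the forecaster is indifferent across a gap in the support around $c$. Producing indifference uses one covariate. Placing an edge of the gap at a given forecast $x$ uses a second. With none left over, a typical row $\ell(x,\cdot)$ faces only finitely many binding constraints. That leaves room to perturb the loss into $\mathscr G$ while keeping the two scales unrelated.

The same construction gives a necessary condition that needs no regularity.

**PROPOSITION 3.1.** *Let $\{p_t\}$ be any sequence that is universal for $\mathscr Q$. For all $\alpha,c\in(0,1)$, its weak closure contains a distribution whose distribution function equals $\alpha$ on a nonempty open interval with endpoint $c$.*

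The closure must therefore contain uncountably many distributions with disconnected support. In particular, a sequence whose variances tend to zero is never universal for $\mathscr G$, even if it approaches every point mass.

## 4. THE IDENTIFYING POWER OF CONVEXITY

By Theorem 1, assuming that larger errors cost more saves no covariates. Convexity does save one. Let $\lambda$ be the uniform distribution on $D$, and for $i=1,2$ put
$$\nu_i(e,y,s)=\frac{(1-s)\,\delta_e+s\,\delta_y+i\,s(1-s)\,\lambda}{1+i\,s(1-s)}.$$

**Example 4.1**

The covariates are $(y,s)$. The regimes are $\nu_i(e,y,s)$ for $i\in\{1,2\}$ and $e\in\{0,1\}$, together with $q(z,F,s)$ for $z\in F$ and $F$ one of $\{0,y\}$, $\{y,1\}$, $\{0,y,1\}$.

**Example 4.2**

The only covariate is $s$. The regimes are $\nu_i(0,y,s)$ for $i\in\{1,2\}$ and $y\in\{1/2,1\}$.

**THEOREM 2.** *$\kappa(\mathscr S)=2$ and $\kappa(\mathscr E)=1$. Every sequence that fills the design in Example 4.1 is universal for $\mathscr S$, and every sequence that fills the design in Example 4.2 is universal for $\mathscr E$.*

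## 5. CONCLUSION

For outcomes in an interval, the infinite-dimensional variation assumed by LS can be reduced to three covariates, and among analytic designs it can be reduced no further. Strict convexity saves one covariate. Dependence on the forecast error then saves another.

The lower bounds use analyticity, and we do not know whether Theorem 1(ii) holds for designs that are only infinitely differentiable. We also do not know whether three covariates suffice when every $p_t$ must have a density. Four do: spread each atom $v$ in Example 3.1 uniformly over $[(1-h)v,(1-h)v+h]$, treat $h$ as a covariate, and apply Lemma A.1 as $h\to0$.

## APPENDIX A: Auxiliary Results

**LEMMA A.1.** *Suppose $p_n\to p$ weakly and $F_n\to F$ in the Hausdorff metric. If $\ell,m\in\mathscr C$ agree at every $(p_n,F_n)$, then they agree at $(p,F)$.*

**Proof.** Expected losses converge uniformly in the forecast. Every point of $F$ is a limit of points of $F_n$. Hence any limit point of common minimizers, which lies in $F$, is a common minimizer. ∎

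**LEMMA A.2.** *A loss $\ell\in\mathscr C$ belongs to $\mathscr G$ if and only if the set of triples $(x,z,y)$ of distinct points satisfying (1) has empty interior.*

**Proof.** A nonempty open set of triples contains a triple from any dense subset of $D$, which gives necessity. For sufficiency, enumerate the nondegenerate closed subintervals of $D$ with rational endpoints as $I_1,I_2,\dots$. For distinct indices $i,j,k$, consider the sequences $(d_n)\in\prod_nI_n$ for which $d_i,d_j,d_k$ are distinct and violate (1). They form an open dense subset of this compact space. By Baire's theorem some sequence lies in all these subsets, and its terms form the required dense set. ∎

We call a set or function **definable** if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$, that is, globally subanalytic. The class includes semialgebraic sets and the restrictions to a compact cube of functions analytic near that cube. It is closed under first-order definitions, including maxima and minima over definable sets. We use the following standard facts (van den Dries, 1998, Ch. 4; van den Dries and Miller, 1996; Bierstone and Milman, 1988, Sec. 6).

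**(T1)** Definable maps do not increase dimension, and definable injections preserve it. Definable sets of dimension at most zero are finite. If $A\neq\varnothing$ is definable, then $\dim(\operatorname{cl}A\setminus A)<\dim A$, and all but finitely many fibers of a definable map $A\to\mathbb R$ have dimension less than $\dim A$.

**(T2)** Let $U$ be a nondegenerate interval and let $Z\subset\mathbb R^k\times U$ be definable with $\dim Z\le1$. Over some nondegenerate closed subinterval of $U$, the set $Z$ is a finite, possibly empty, union of graphs of analytic maps into $\mathbb R^k$.

**(T3)** (Łojasiewicz inequality.) If $\Phi\ge0$ is continuous and definable on a compact set and has zero set $Z\neq\varnothing$, then $\operatorname{dist}(\cdot,Z)\le C\Phi^\gamma$ for some $C,\gamma>0$.

Given an analytic design, translate the cubes of its regimes so that they are disjoint, and call their union $\Theta$. Indices $j$ always refer to the regime containing $\theta$. Discard any term of (2) with $w_j\equiv0$, and put
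$$W_j(\theta)=\int w_j(\theta,u)\,du,\qquad R_j(\theta)=g_j(\theta,[0,1]^d).$$
Each $W_j$ is analytic and not identically zero, so its zero set has dimension less than $k$. Each $R_j(\theta)$ is a compact interval or a point. When $W_j(\theta)>0$, the analytic function $w_j(\theta,\cdot)$ is positive on a dense set. Consequently
$$\operatorname{supp}p_\theta=\bigcup_{j:\,W_j(\theta)>0}R_j(\theta). \tag{A.1}$$

## APPENDIX B: Three Covariates Suffice

Fix $\ell,m\in\mathscr C$ and put $r(x,y)=m(x,y)/\ell(x,y)$ for $x\ne y$. This function is continuous. Call a finite set $F$ **tested** if $\ell$ and $m$ agree at $(q(z,F,s),F)$ for all $z\in F$ and $s\in[0,1]$. Middles are always taken under $\ell$.

**LEMMA B.1.** *(a) If $\{x,y\}$ is tested, then $r(x,y)=r(y,x)$.*

*(b) If a triple and its three pairs are tested, then the three values of $r$ on these pairs are either all equal or all distinct. In the second case the triple has a middle.*

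**Proof.** For a tested set $F$, the distributions $q(z,F,s)$ form a connected set $T$. Let $T_z$ be the part of $T$ on which $z$ is optimal in $F$ for both losses. These sets are closed and cover $T$, and $\delta_z$ belongs to $T_z$ and to no other. So the graph on $F$ that joins $z$ and $z'$ when $T_z\cap T_{z'}\neq\varnothing$ is connected. A distribution in such an intersection is not a point mass and hence has support $F$.

For $F=\{x,y\}$, this shows that one distribution $\pi$ on $\{x,y\}$ makes $x$ and $y$ tie under both losses. Part (a) follows.

For a triple, label the points so that $T_z$ meets both $T_x$ and $T_y$. Write $h_{xz}=\ell(x,\cdot)-\ell(z,\cdot)$ and $\tilde h_{xz}=m(x,\cdot)-m(z,\cdot)$, as functions on the triple. By (a), $\tilde h_{xz}-r(x,z)h_{xz}$ vanishes at $x$ and $z$. It integrates to zero under a distribution in $T_x\cap T_z$, so it vanishes at $y$ too. The same holds for the pair $z,y$. Adding gives
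$$\tilde h_{xy}=r(x,z)\,h_{xz}+r(z,y)\,h_{zy}.$$
Evaluating this identity at $y$, and separately integrating it against $\pi$, yields
$$r(x,y)=(1-v)\,r(x,z)+v\,r(z,y),\qquad \big(r(x,z)-r(z,y)\big)\int h_{xz}\,d\pi=0,$$
where $v=\ell(z,y)/\ell(x,y)$. If $r(x,z)=r(z,y)$, all three values are equal. Otherwise $z$ ties with $x$ and $y$ under $\pi$, so $z$ is the middle. Then $0<v<1$, and the three values are distinct. ∎

We call the triple **even** in the first case of (b) and **uneven** in the second.

**Proof of Theorem 1(i).** By Lemma A.1, every pair is tested, and so is every triple containing $0$ or $1$. Rescale $m$ so that $r(0,1)=1$. Write $r_0(x)=r(0,x)$ and $r_1(x)=r(x,1)$. The triple $\{0,x,y\}$ is uneven exactly when $r_0(x)\neq r_0(y)$, and similarly for $\{x,y,1\}$ and $r_1$.

*Step 1. If $0<x<y\le1$ and $\{0,x,y\}$ is uneven, then its middle is $x$.*

Among ordered triples of distinct points, the three possible positions of the middle define disjoint closed sets. So the position of the middle is constant along any connected family of triples that all have one.

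Let $A$ be the set of points of $(0,1)$ at which $r_0$ is not locally constant. Since $r_0$ is continuous, $A$ has no isolated points. Fix $a\in A$. For every $t\notin\{0,a\}$, the triple $\{0,a,t\}$ is either uneven or a limit of uneven triples $\{0,a_n,t\}$. In both cases it has a middle.

For $t$ near $a$ the middle is not $0$, since that would require $\ell(0,a)<\ell(t,a)$. For $t$ near $0$ it is not $a$, since that would require $\ell(a,0)<\ell(t,0)$. Hence the middle is $t$ for all $t\in(0,a)$. For $t\in(a,1]$ it is either always $a$ or always $t$.

Suppose it is always $t$. Then $a$ is the unique maximizer of $\ell(\cdot,0)$, so no other point of $A$ is of this kind. All other points of $A$ therefore lie between $0$ and $1$ in the sense of (1). As $a$ is a limit of such points, $a$ is the middle of $\{0,a,1\}$, a contradiction. Thus every $a\in A$ is the middle of $\{0,a,t\}$ for all $t>a$.

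Now take $x,y$ as in the claim, and let $a$ be the largest point such that $r_0$ is constant on $[x,a]$. Then $a<y$ and $a\in A$. The triples $\{0,t,y\}$ with $t\in[x,a]$ are all uneven. Their middle is $t$ when $t=a$, and hence also when $t=x$. This proves the claim.

By symmetry, if $0\le x<y<1$ and $\{x,y,1\}$ is uneven, then its middle is $y$.

*Step 2. If $r$ is not constant, there is an open set of interior triples to which Step 1 applies.*

If $r_0\equiv1$, every triple containing $0$ is even, and $r\equiv1$. Otherwise the set of $t\in(0,1)$ for which $\{0,t,1\}$ is uneven is open and nonempty. Let $(u,v)$ be one of its components. Neither $r_0$ nor $r_1$ equals $1$ on $(u,v)$, whereas $r_1(u)=r_0(v)=1$.

Fix $z\in(u,v)$. By continuity, $r_1$ takes infinitely many values on $(u,z)$, and $r_0$ takes infinitely many on $(z,v)$. Choose three points $x\in(u,z)$ whose $r_1$-values differ from each other and from $r_1(z)$. Choose three points $y\in(z,v)$ in the same way for $r_0$. Of the nine pairs $(x,y)$, at most three have $r_0(x)=r_0(y)$, and at most three have $r_1(x)=r_1(y)$. Hence the open set $O$ of triples satisfying
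$$u<x<z<y<v,\qquad r_0(y)\notin\{r_0(x),r_0(z)\},\qquad r_1(x)\notin\{r_1(z),r_1(y)\}$$
is nonempty.

*Step 3. Every triple in $O$ satisfies (1).*

Put $\phi(t)=\ell(t,0)/\ell(1,0)$. By Step 1, $\ell(t,1)/\ell(0,1)=1-\phi(t)$ on $(u,v)$. For a triple in $O$, Step 1 also shows that $x$ and $z$ lie between $0$ and $y$, and that $z$ and $y$ lie between $x$ and $1$. Written out, these relations are
$$\ell(t,y)=\frac{\ell(0,y)}{\phi(y)}\big(\phi(y)-\phi(t)\big)\quad(t=x,z),\qquad
\ell(t,x)=\frac{\ell(1,x)}{1-\phi(x)}\big(\phi(t)-\phi(x)\big)\quad(t=z,y).$$
In particular $\phi(y)>\phi(x)$, and
$$\frac{\ell(z,x)}{\ell(y,x)}+\frac{\ell(z,y)}{\ell(x,y)}=\frac{\phi(z)-\phi(x)}{\phi(y)-\phi(x)}+\frac{\phi(y)-\phi(z)}{\phi(y)-\phi(x)}=1.$$
By Lemma A.2 this is impossible for $\ell\in\mathscr G$. So $r$ is constant. ∎

## APPENDIX C: Two Covariates Do Not Suffice

Fix $\alpha,c\in(0,1)$. Let $I_x$ be the open interval with endpoints $c$ and $x$, and define the **margin**
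$$M(p,x)=\int_{I_x}\big|\,p[0,s]-\alpha\,\big|\,ds\ \le1 .$$
It vanishes exactly when $p[0,s]=\alpha$ throughout $I_x$. It is Lipschitz in $x$. It is also Lipschitz in $p$ for the Wasserstein distance $\int|p[0,s]-p'[0,s]|\,ds$, which metrizes weak convergence on $D$.

For a set $\mathcal P$ of distributions, consider functions $\eta$ on $D^2$ that satisfy, for some finite $C$,
$$\Big|\int\eta(x,y)\,p(dy)\Big|\le C\,M(p,x)\qquad\text{for all }p\in\mathcal P,\ x\in\operatorname{supp}p. \tag{C.1}$$
Call $\mathcal P$ **sparse at** $(\alpha,c)$ if the following holds. For all disjoint nondegenerate closed intervals $U,V\subset(0,1)$ with $c\notin U$, some nonzero $C^\infty$ function supported in $U\times V$ satisfies (C.1).

**LEMMA C.1.** *If $\mathcal P$ is sparse at $(\alpha,c)$, then for all $K>1$ and $\epsilon>0$ there are $\ell,m\in\mathscr Q$ that satisfy $\sup|\ell-\ell_\alpha|<\epsilon$ and (3).*

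**Proof.** We may assume $\epsilon<\min\{\alpha,1-\alpha\}$.

*Step 1. Construction.* Let $\mathcal H$ be the space of continuous $\eta$ with $\eta(y,y)=\eta(c,y)=0$ for which some $C$ satisfies both (C.1) and
$$|\eta(x,y)-\eta(x',y)|\le C|x-x'|\qquad\text{for all }x,x',y.$$
Let $\|\eta\|$ be the least such $C$. This norm dominates the supremum norm, and the defining inequalities pass to uniform limits. So $\mathcal H$ is a Banach space.

Put $\rho(x)=1$ for $x\le c$ and $\rho(x)=K$ for $x>c$. For $\|\eta\|<\epsilon$ define
$$\ell=\ell_\alpha+\eta,\qquad m(x,y)=\rho(x)\big[\ell(x,y)-\ell(c,y)\big]+\rho(y)\,\ell(c,y).$$
The function $m$ is continuous, since each factor multiplying $\rho$ vanishes where $\rho$ jumps. Both losses vanish on the diagonal. The slopes of $\ell_\alpha(\cdot,y)$ are $-\alpha$ and $1-\alpha$, so $\ell(\cdot,y)$ strictly decreases up to $y$ and strictly increases afterward. On each side of $c$, the increments of $m(\cdot,y)$ are positive multiples of those of $\ell(\cdot,y)$, so $m$ has the same property. Thus $\ell,m\in\mathscr C$. The first two identities in (3) follow from the formula for $m$.

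*Step 2. The forecasts coincide.* Fix $p\in\mathcal P$ and set $G(x)=\int[\ell(x,y)-\ell(c,y)]\,p(dy)$. The two forecasters minimize $G$ and $\rho G$, respectively, over $\operatorname{supp}p$. On that set,
$$\Big|G(x)-\int_c^x\big(p[0,s]-\alpha\big)\,ds\Big|\le\tfrac12M(p,x).$$
Let $\xi=\min\{s:p[0,s]\ge\alpha\}$, which belongs to the support. At $x=\xi$ the last integral equals $-M(p,\xi)$.

If $\xi>c$, then $M(p,\xi)>0$ and $G(\xi)<0$. At support points $x\le c$ the integral equals $M(p,x)$, so $G(x)\geq0$. All minimizers of $G$ and of $\rho G$ thus lie above $c$, where $\rho$ is constant.

If $\xi\le c$, then $G(\xi)\le0$, and in the same way $G(x)\ge0$ at support points $x>c$. Multiplying these nonnegative values by $K$ does not change the set of minimizers.

In both cases $Br(p\mid\ell)=Br(p\mid m)$.

*Step 3. Both losses can be placed in $\mathscr G$.* Take disjoint nondegenerate closed intervals $V,U,V'\subset(0,1)$ with rational endpoints and $c\notin U$. Consider the $\eta$ in the ball $\|\eta\|<\epsilon$ for which $\ell$ violates (1) at some $(x,z,y)\in V\times U\times V'$. This set is open.

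To see that it is dense, take a nonzero $\zeta$ supported in $U\times V$, as provided by sparseness. Then $\zeta\in\mathcal H$. Choose $(z,x)$ with $\zeta(z,x)\neq0$ and any $y\in V'$. Replacing $\eta$ by $\eta+t\zeta$ changes $\ell(z,x)$ by $t\zeta(z,x)$ and leaves the other three entries in (1) fixed. So (1) holds for at most one $t$.

The same argument applies to $m$, which changes by $t\rho(z)\zeta(z,x)$ at $(z,x)$ and is unchanged at the other three entries. By Baire's theorem, one $\eta$ works for both losses and all of the countably many choices of intervals. Every nonempty open set of triples contains one of these boxes. Lemma A.2 gives $\ell,m\in\mathscr G$, and then Step 1 gives $\ell,m\in\mathscr Q$. ∎

**LEMMA C.2.** *An analytic design with two covariates is sparse at $(\alpha,c)$ for all but finitely many $\alpha$ and all $c$.*

**Proof.** We use the notation of Appendix A. Constants $C$ and exponents $\gamma\in(0,1]$ may change from line to line.

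*Step 1. Choice of $\alpha$.* For a set $J$ of indices let $W_J=\sum_{j\in J}W_j$. Put
$$\tau(\theta)=\min_J|W_J(\theta)-\alpha|,\qquad E=\{\theta:W_j(\theta)=0\text{ for some }j\}.$$
We have $\dim E\le1$. Apply (T1) to each $W_J$, first on its square and then on the part of $E$ in that square. For all but finitely many $\alpha$,
$$\dim\{\tau=0\}\le1\qquad\text{and}\qquad E\cap\{\tau=0\}\text{ is finite}. \tag{C.2}$$
Fix such an $\alpha$, any $c$, and intervals $U,V$ as in the definition of sparseness. Write $M(\theta,x)$ for $M(p_\theta,x)$.

By (2), $\theta\mapsto\int f\,dp_\theta$ is Lipschitz uniformly over 1-Lipschitz $f$ with $f(0)=0$. Hence $\theta\mapsto p_\theta$ is Lipschitz in the Wasserstein distance, and $M$ is Lipschitz on $\Theta\times U$.

*Step 2. A definable function controlled by the margin.* Let $b_x(y)$ be the distance from $y$ to the complement of $I_x$. On $\Theta\times U$ define the continuous definable functions
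$$\beta(\theta,x)=\max_{j,u}\,w_j(\theta,u)\,b_x\big(g_j(\theta,u)\big),\qquad
\Phi(\theta,x)=\beta(\theta,x)+\tau(\theta)+\min_{j,u}|x-g_j(\theta,u)|.$$
We claim that
$$\Phi(\theta,x)\le C\,M(\theta,x)^\gamma\qquad\text{whenever }x\in U\cap\operatorname{supp}p_\theta. \tag{C.3}$$
The last term of $\Phi$ vanishes at such points, so only $\beta$ and $\tau$ need to be bounded.

The derivative $b_x'$ equals $\pm1$ almost everywhere on $I_x$, vanishes almost everywhere else, and integrates to zero. Integration by parts gives
$$\int b_x\,dp_\theta=-\int b_x'(s)\big(p_\theta[0,s]-\alpha\big)\,ds\le M(\theta,x).$$
The functions $u\mapsto w_j\,b_x(g_j)$ are nonnegative, uniformly bounded, and uniformly Lipschitz. One of them attains the value $\beta$, so it is at least $\beta/2$ on a set of volume at least $\beta^d/C$. Thus $\beta^{d+1}\le CM$ on $\Theta\times U$.

If $\beta$ has no zero, then $M$ is bounded away from zero and (C.3) is immediate. Otherwise (T3) provides, for each $(\theta,x)$, a zero $(\theta',x')$ of $\beta$ within distance $CM(\theta,x)^\gamma$. At that zero, $\operatorname{supp}p_{\theta'}$ misses $I_{x'}$. By (A.1), each interval $R_j(\theta')$ with positive weight lies on one side of $I_{x'}$. So for some $J$ we have $p_{\theta'}[0,s]=W_J(\theta')$ throughout $I_{x'}$, and therefore
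$$|x'-c|\,\tau(\theta')\le M(\theta',x').$$
The factor $|x'-c|$ is bounded away from zero on $U$, and both $\tau$ and $M$ are Lipschitz. It follows that $\tau(\theta)\le CM(\theta,x)^\gamma$, which proves (C.3).

*Step 3. The zero set $Z$ of $\Phi$ has dimension at most one.* If $(\theta,x)\in Z$, then $\tau(\theta)=0$. By (C.2), the part of $Z$ with $\theta\in E$ lies in finitely many segments $\{\theta\}\times U$.

If $(\theta,x)\in Z$ and $\theta\notin E$, then (A.1) shows that $x\in\operatorname{supp}p_\theta$, while $\beta=0$ shows that the support misses $I_x$. Since $U$ lies on one side of $c$, at most one $x\in U$ has these two properties. This part of $Z$ therefore projects injectively into $\{\tau=0\}$. Hence $\dim Z\le1$.

By (T2), we can shrink $U$ so that $Z$ is the union of the graphs of analytic maps $\theta_1,\dots,\theta_n:U\to\Theta$. If there are none, (C.3) bounds $M(\theta,x)$ away from zero for $x\in U\cap\operatorname{supp}p_\theta$. Every smooth function supported in $U\times V$ then satisfies (C.1).

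Otherwise, since the $\theta_i$ are Lipschitz, $\min_i|\theta-\theta_i(x)|\le C\operatorname{dist}((\theta,x),Z)$. Apply (T3) on the smaller set $\Theta\times U$ and combine it with (C.3). This gives an integer $N\geq1$ such that
$$\min_i|\theta-\theta_i(x)|^N\le C\,M(\theta,x)\qquad\text{whenever }x\in U\cap\operatorname{supp}p_\theta. \tag{C.4}$$

*Step 4. The perturbation.* Choose linearly independent $C^\infty$ functions $f_1,\dots,f_L$ supported in $V$, with $L>nN(N+1)/2$. By (2), each $\psi_l(\theta)=\int f_l\,dp_\theta$ is $C^\infty$ up to the boundary of each square. Consider the linear equations
$$\sum_{l=1}^La_l\,\partial^\omega\psi_l\big(\theta_i(x)\big)=0,\qquad 1\le i\le n,\quad|\omega|<N,$$
where $\omega$ ranges over multi-indices in two variables. There are fewer than $L$ equations, and their coefficients are smooth in $x$. On a subinterval of $U$ where the rank is maximal, and hence constant, they have a smooth nowhere vanishing solution $a(x)$.

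Let $\chi\neq0$ be smooth with compact support inside that subinterval, and put
$$\zeta(x,y)=\chi(x)\sum_l a_l(x)f_l(y).$$
This function is nonzero and supported in $U\times V$. The map $\theta\mapsto\int\zeta(x,y)\,p_\theta(dy)$ vanishes at each $\theta_i(x)$, together with its derivatives of order below $N$. Its derivatives of order $N$ are bounded uniformly in $x$. Taylor's theorem gives
$$\Big|\int\zeta(x,y)\,p_\theta(dy)\Big|\le C\min_i|\theta-\theta_i(x)|^N.$$
If the nearest $\theta_i(x)$ lies in another square, this bound holds because the squares are a positive distance apart. Now (C.4) gives (C.1). ∎

**Proof of Theorem 1(ii).** By adding inert covariates we may assume the design has exactly two. Choose $\alpha$ as in Lemma C.2.

Unimodal distributions on $D$ have connected supports. They also form a weakly compact set, since modes converge along a subsequence and convexity and concavity pass to limits. For $x\ne c$, the equality $M(p,x)=0$ forces a disconnected support. So $M(p,x)$ is bounded away from zero over unimodal $p$ and $x$ in a closed interval $U$ not containing $c$. The functions in Lemma C.2 therefore satisfy (C.1) on all of $\mathcal P$, and Lemma C.1 applies.

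Since $\mathscr Q\subset\mathscr G$, parts (i) and (ii) give $3\le\kappa(\mathscr Q)\le\kappa(\mathscr G)\le3$. ∎

**Proof of Proposition 3.1.** Let $\mathcal P$ be the closure of the sequence. If the conclusion fails at $(\alpha,c)$, then $M>0$ on the compact set $\mathcal P\times U$ for every closed interval $U$ not containing $c$. Hence $\mathcal P$ is sparse at $(\alpha,c)$, and Lemma C.1 contradicts universality. ∎

## APPENDIX D: Convex Losses

**LEMMA D.1.** *Let $e\ne y$. Suppose $\ell,m\in\mathscr S$ agree at $(\nu_i(e,y,s),D)$ for $i=1,2$ and all $s\in[0,1]$. For almost every $x$ in the interval with endpoints $e$ and $y$, the vector*
$$v_\ell(x)=\frac{d}{dx}\Big(\ell(x,e),\ \ell(x,y),\ \int_0^1\ell(x,z)\,dz\Big)$$
*exists and has a nonzero first coordinate, and $v_m(x)$ is a multiple of it.*

**Proof.** By strict convexity, the minimizer over $D$ is unique and continuous in $s$. It equals $e$ at $s=0$ and $y$ at $s=1$. So for each $i$, every $x$ in the open interval is the common minimizer at some $s_i\in(0,1)$.

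For almost every such $x$, all six convex functions involved are differentiable at $x$. Both $v_\ell(x)$ and $v_m(x)$ are then orthogonal to
$$\big(1-s_i,\ s_i,\ i\,s_i(1-s_i)\big),\qquad i=1,2.$$
These two vectors are independent: proportionality of their first two coordinates forces $s_1=s_2$, and then their third coordinates differ. Finally, the first coordinate of $v_\ell(x)$ is nonzero because $x\ne e$. ∎

**Proof of Theorem 2.** In the two sufficiency arguments, Lemma A.1 supplies the hypotheses of Lemmas B.1 and D.1. We also use the absolute continuity of continuous convex functions on a compact interval.

*Two covariates suffice for $\mathscr S$.* Let $\ell,m\in\mathscr S$ agree along a sequence that fills the design in Example 4.1. Each triple $\{0,x,1\}$ and its pairs are tested. The triple has no middle, so it is even. After rescaling, $m(\cdot,e)=\ell(\cdot,e)$ for $e=0,1$.

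The multiple in Lemma D.1 is therefore one. Using both values of $e$, we see that $m(\cdot,y)$ and $\ell(\cdot,y)$ have the same derivative almost everywhere on $D$. Both vanish at $y$, so $m=\ell$.

*One covariate does not suffice for $\mathscr S$.* For a smooth function $\varphi$ on $D$ with $\varphi>|\varphi'|$, the Bregman loss
$$\ell^\varphi(x,y)=\int_y^x(s-y)\varphi(s)\,ds$$
belongs to $\mathscr S$. Take an analytic design with one covariate, and let $\mu(\theta)$ be the mean of $p_\theta$. Expected loss has derivative $(x-\mu)\varphi(x)$, so the forecast is $\mu$ whenever $\mu\in\operatorname{supp}p_\theta$.

On the remaining set $\Theta'$, let $a(\theta)<\mu(\theta)<b(\theta)$ be the support points adjacent to the mean. The choice between them is determined by the sign of $\int_a^b(s-\mu)\varphi(s)\,ds$. By (A.1), $\Theta'$, $a$, and $b$ are definable.

Take $\varphi(s)=\exp(ts)$ with $t\in[0,1/2]$, and call this integral $H(\theta,t)$. For each $\theta$ it vanishes for at most one $t$, because the mean of the density proportional to $\exp(ts)$ on $[a,b]$ is strictly increasing in $t$. The definable set $\{H=0\}$ thus has dimension at most one. By (T1) we can fix $t$ so that $H(\cdot,t)$ has finitely many zeros.

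The bounded definable set
$$\Gamma=\big\{(x,H(\theta,t)):\theta\in\Theta',\ x\in\{a(\theta),b(\theta)\}\big\}$$
has dimension at most one and meets $\mathbb R\times\{0\}$ in a finite set. By (T1), its closure also meets that line in a finite set. So there are an open interval $U\subset(0,1)$ and $\delta>0$ such that $|H(\theta,t)|\ge\delta$ whenever $a(\theta)$ or $b(\theta)$ lies in $U$.

Let $\chi\neq0$ be smooth with compact support in $U$, and put $\tilde\varphi=\varphi+\epsilon\chi''$. The deciding integral changes by
$$\epsilon\big[(s-\mu)\chi'(s)-\chi(s)\big]_{s=a}^{s=b}.$$
This is zero unless $a$ or $b$ lies in $U$. For small $\epsilon>0$ it is always less than $\delta$ in absolute value, and $\tilde\varphi>|\tilde\varphi'|$. Then $\ell^\varphi$ and $\ell^{\tilde\varphi}$ are nonproportional members of $\mathscr S$ with the same forecasts throughout the design.

*One covariate suffices for $\mathscr E$.* Let the losses $L(x-y)$ and $\tilde L(x-y)$ agree along a sequence that fills the design in Example 4.2. Put
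$$\Lambda(x)=L(x)-L(x-1)=\frac{d}{dx}\int_0^1L(x-z)\,dz,$$
and define $\tilde\Lambda$ likewise. The function $\Lambda$ is strictly increasing and has one zero $x_0\in(0,1)$. Lemma D.1 with $y=1$ gives a function $\sigma$ such that, almost everywhere on $(0,1)$,
$$\tilde L'(x)=\sigma(x)L'(x),\qquad\tilde L'(x-1)=\sigma(x)L'(x-1),\qquad\tilde\Lambda(x)=\sigma(x)\Lambda(x).$$
The first two identities give $\tilde\Lambda'=\sigma\Lambda'$, so $(\tilde\Lambda/\Lambda)'=0$ almost everywhere. This ratio is locally absolutely continuous away from $x_0$. Hence $\sigma$ is almost everywhere constant on $(0,x_0)$ and on $(x_0,1)$.

Lemma D.1 with $y=1/2$ gives $\tilde L'(x-\tfrac12)=\sigma(x)L'(x-\tfrac12)$ for almost every $x\in(0,1/2)$. Comparing with the second identity above shows that $\sigma(x)=\sigma(x+\tfrac12)$ for almost every such $x$. An interval of these $x$ satisfies $x<x_0<x+\tfrac12$, so the two constants are equal. Since $L(0)=\tilde L(0)=0$, the losses are proportional.

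*Zero covariates do not suffice for $\mathscr E$.* Such a design consists of finitely many distributions $p_i$, with means $\mu_i$. If $\mu_i\notin\operatorname{supp}p_i$, let $a_i$ and $b_i$ be the adjacent support points. Choose a nonzero smooth $h$ with compact support in $(0,1)$ that satisfies the finitely many linear conditions
$$\int h'(\mu_i-y)\,p_i(dy)=0,\qquad\int\big[h(a_i-y)-h(b_i-y)\big]\,p_i(dy)=0,$$
the second being imposed only when $a_i$ and $b_i$ are defined.

For small $\epsilon>0$, the loss $(x-y)^2+\epsilon h(x-y)$ belongs to $\mathscr E$ and is not proportional to square loss. Under each $p_i$ its unrestricted minimizer is $\mu_i$, and it ranks $a_i$ and $b_i$ as square loss does. The two losses therefore give the same forecasts. ∎
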